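# Rescalable Consistent Weighted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact consistent weighted sampler maps each weighted set $S$ to a pair $(x,y)$ with $0<y\le S(x)$, so that

$$\Pr[\mathit{sample}(S)=\mathit{sample}(T)]=\frac{\sum_x\min(S(x),T(x))}{\sum_x\max(S(x),T(x))}.\tag{1}$$

We ask how much of $S$ must be kept in order to produce $\mathit{sample}(cS)$ for every factor $c>0$. Up to a constant factor and an additive constant, the answer is the Shannon entropy $H(S)$ of the normalized weights. Every exact sampler must keep at least $H(S)$ elements in expectation, on every input. We give one that keeps $O(1+H(S))$, and that takes expected constant time per non-zero weight, given ideal hashing and real arithmetic.

When tuned to sets of at most $n$ elements, our sampler keeps $\ln n+O(\log\log n)$ of them in expectation, which is optimal including the leading constant. On $n$ equal weights, the sampler of Manasse, McSherry and Talwar must keep all $n$, and Ioffe's must keep $\Theta(\sqrt n\log n)$. If every monotone reweighting of $n$ distinct weights is to be supported, the optimal expected size is $\Theta(\log^2 n)$.

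## 1 Introduction

A consistent weighted sampler picks a representative of a weighted set, using randomness shared by all inputs. We call the sampler *exact* if (1) holds for all $S$ and $T$. The right side of (1) is the weighted Jaccard similarity, so exact samples can serve as hash keys for similarity search.

Manasse, McSherry and Talwar [10] observed that earlier methods required the scale of the weights to be fixed in advance, and ran in time that grew with their range. They removed both defects by giving each element a doubly infinite sequence of "active indices". Their sampler accepts weights of any size. The sample still depends on the scale, and it has to: by (1), the samples of $S$ and $2S$ agree only half the time.

Suppose then that we must discard most of $S$ now, and will learn the scale later. Define the *core* of $S$ to be

$$K(S)=\{x:\ \mathit{sample}(cS)=(x,y)\text{ for some }c>0\text{ and some }y\}.$$

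These are the elements we cannot discard. How small can the core be?

If $c$ is confined to a range of ratio $R$, the usual samplers visit at most $1+\ln R$ elements in expectation. The logarithm of the range, which [10] removed from the running time, thus returns in the storage. We show that it can be removed there too, but this takes a new sampler. Although all exact samplers have the same collision probabilities, their cores differ greatly:

| Sampler | Expected core size on $n$ equal weights |
|---|---|
| Manasse, McSherry and Talwar [10]; Poisson darts [4] | $n$ |
| Ioffe [9] | $\Theta(\sqrt n\log n)$ |
| This paper, tuned to $n$ | $\ln n+O(\log\log n)$ |
| Any exact sampler | at least $\ln n$ |

The intuition is as follows. As $\ln c$ increases, the sample changes at unit rate. An element with a share $p$ of the weight, once sampled, typically cannot supply a new sample until $\ln c$ has grown by about $\ln(1/p)$. This forces about $H(S)$ different elements to appear. To stop further elements from appearing, we make the active indices *periodic* on the logarithmic scale, with periods that divide one another. The same few elements then take turns forever.

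### 1.1 Applications

#### 1.1.1 Late Normalization

A document may have several fields, such as a title and a body, whose relative importance is tuned after indexing. If we keep one core per field, we can later produce an exact sample for any choice of field weights and any normalization of the document (Section 3.1).

#### 1.1.2 Time Decay

Suppose that the weight of each occurrence in a stream decays exponentially at a common rate, and that $S(x)$ is the largest current weight of an occurrence of $x$. Our cores can be scaled and merged under maxima. An exact sample can therefore be maintained with $O(1+H(S))$ stored elements in expectation, with no bound on the time horizon.

#### 1.1.3 Mechanism Design

The exponential mechanism [11] gives outcome $x$ a weight proportional to $e^{\varepsilon q(x)}$, and sampling consistently from such distributions is one of the motivations of [10]. Changing $\varepsilon$ is a monotone reweighting. Among $n$ outcomes, a list of expected length $O(\log^2 n)$ therefore determines our sample for every $\varepsilon>0$.

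### 1.2 Previous Work

Min-wise hashing [2] handles unweighted sets. Gollapudi and Panigrahy [7] introduced the idea of skipping between active indices, which [10] made scale-free. Ioffe [9] replaced the indices of [10] by a random geometric progression, obtaining constant worst-case time per weight. Another line of work simulates random darts [14, 6, 4], and Haeupler, Manasse and Talwar [8] give up exactness for speed. To our knowledge the core has not been studied, and we prove the entries of the table for earlier samplers in Section 2.6.

The closest question is Cohen's multi-objective sampling [5]. She shows that a logarithmic overhead is necessary and sufficient for a weighted sample to support estimation under all monotone functions of the weights. Her samples are unchanged by scaling, so they cannot satisfy (1). The same holds for the sampler of Moulton and Jiang [13], whose collision probability is a different similarity. We use Cohen's reduction from monotone functions to thresholds in Section 2.5.

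Our hash values are those of [10], in the form used by [9]. The new part of the algorithm is the index process. Non-Poisson processes that share interval statistics with the Poisson process are classical [12, 1], and hyperbolic hat functions like those in Lemma 4 appear in constructions of the Ornstein–Uhlenbeck process [15]. Lemma 7 follows the idea of Broder and Mitzenmacher [3] that exact collision probabilities force structure on a sampler.

## 2 Main Result

A weighted set is a non-negative, finitely supported, non-zero function on a countable universe. Write $\|S\|=\sum_xS(x)$ and $p_x=S(x)/\|S\|$. For $1\le R<\infty$, define $K_R(S)$ like $K(S)$, but with $c\in[1/R,1]$, and put

$$H_R(S)=\sum_{x:\,p_x>0}p_x\ln\frac1{p_x+(1-p_x)/R}.$$

For $R=\infty$ set $K_R=K$ and $H_R(S)=H(S)=\sum_xp_x\ln(1/p_x)$. All implied constants are absolute.

**Theorem 1.** *For every exact sampler, every $S$ and every $R\in[1,\infty]$,*
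$$\mathbf E|K_R(S)|\ge H_R(S).$$

Our lower bounds use only countably many scales, so they need no regularity of the sampler as a function of $c$.

Our sampler has one parameter $\lambda\in[1,2)$. We call the numbers $\lambda2^j$, $j\in\mathbb Z$, *periods*. As in [10], each element has its own reproducible source of ideal uniform random numbers, and real arithmetic, including $\ln$, $\exp$ and floor, takes unit time. For $n\ge3$ let $t_n=\ln n+3\ln\ln n$.

**Theorem 2.** *For each $\lambda$, the sampler of Section 2.1 is exact and takes expected constant time per non-zero weight. The restriction of $S$ to $K(S)$ determines $\mathit{sample}(cS)$ for all $c>0$. Moreover:*

*(a) $\mathbf E|K_R(S)|=O(1+H_R(S))$ for every $S$ and every $R\in[1,\infty]$.*

*(b) If $S$ has at most $n$ non-zero weights, where $n\ge 3$, then $\mathbf E|K(S)|\le\ell+O(1)$ for every period $\ell\ge t_n$.*

For any $\lambda$, part (b) gives $2\ln n+O(\log\log n)$. Choosing $\lambda$ so that $t_n$ is a period gives $\ln n+O(\log\log n)$.

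Let $K^{\uparrow}(S)$ be the set of elements sampled from $\varphi\circ S$ for some non-decreasing $\varphi$ with $\varphi(0)=0$ and $\varphi\circ S\ne0$.

**Theorem 3.** *Let $S$ have $n\ge3$ non-zero weights. For our sampler, the restriction of $S$ to $K^\uparrow(S)$ determines every $\mathit{sample}(\varphi\circ S)$, and*
$$\mathbf E|K^\uparrow(S)|\le\ln^2n+O(\log n\log\log n).$$
*If the $n$ weights are distinct, every exact sampler has $\mathbf E|K^\uparrow(S)|\ge\frac12\ln^2n$.*

We obtain exactness from the two conditions of [10].

1. **Uniformity:** $\mathit{sample}(S)$ is uniform on $\{(x,y):0<y\le S(x)\}$.
2. **Consistency:** if $T\le S$ pointwise, $\mathit{sample}(S)=(x,y)$ and $y\le T(x)$, then $\mathit{sample}(T)=(x,y)$.

To see that they suffice, let $(x,y)$ be the sample of $\max(S,T)$. If $y\le\min(S(x),T(x))$, it is the sample of both $S$ and $T$. Otherwise it is the sample of exactly one of them. Uniformity now gives (1).

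### 2.1 Algorithm Definition

Each element $x$ independently receives a set of active indices and a number $\beta_x$. For a weight $s>0$, let $y_x(s)\le s<z_x(s)$ be the two consecutive active indices around $s$.

#### 2.1.1 Index Production

Draw a period $L$ with

$$\Pr[L>\ell]=\frac{\ell}{\sinh\ell}\qquad\text{for every period }\ell.\tag{2}$$

Given $L$, draw $\rho\in(0,L/2)$ with density proportional to $\sinh\rho$, and independently draw $\theta$ uniformly from $[0,L)$. The logarithms of the active indices are

$$\theta+i\rho+jL,\qquad i\in\{0,1\},\ j\in\mathbb Z.$$

The gaps between them alternate between $r_0=\rho$ and $r_1=L-\rho$.

**PeriodicIndices**$(x,s,\mathit{salt})$

1. Draw uniform $U_1,U_2,U_3$ from the source seeded by $(x,\mathit{salt},0)$.
2. Let $L$ be the least period with $L/\sinh L\le U_1$.
3. Set $\rho=2\operatorname{arsinh}(\sqrt{U_2}\,\sinh(L/4))$ and $\theta=LU_3$.
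4. Set $b=\theta+L\lfloor(\ln s-\theta)/L\rfloor$.
5. If $\ln s<b+\rho$, return $(e^b,e^{b+\rho})$. Otherwise return $(e^{b+\rho},e^{b+L})$.

Step 2 starts at $\lambda$ and repeatedly doubles or halves. It takes expected constant time, by (2) and the bound $\Pr[L\le\ell]\le\ell^2/6$.

#### 2.1.2 Hash Production

Let $\beta_x$ have the Gamma(2) density $\beta e^{-\beta}$, and put

$$h_x(s)=\beta_x/z_x(s).$$

The least hash wins. In the notation of [10], where the greatest hash wins, the hash is $e^{-h_x(s)}$. There are countably many possible hash values, and almost surely no two elements share one. We assume this throughout.

#### 2.1.3 Algorithm

**PeriodicSample**$(S,\mathit{salt})$

1. For each $x$ with $S(x)>0$:
   - (a) Draw uniform $U_4,U_5$ from the source seeded by $(x,\mathit{salt},1)$, and set $\beta_x=-\ln(U_4U_5)$.
   - (b) Set $(y_x,z_x)=$ **PeriodicIndices**$(x,S(x),\mathit{salt})$.
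2. Return $(x,y_x)$ for the $x$ that minimizes $\beta_x/z_x$.

### 2.2 Proof of Correctness

The law (2) is chosen so that a typical gap is exponential, as it is for a Poisson process.

**Lemma 4.** *There is a random pair $(\hat L,\hat r)$ such that, for every measurable $f\ge0$,*

$$\mathbf E\left[\frac{f(L,r_0)+f(L,r_1)}{L}\right]=\mathbf Ef(\hat L,\hat r).\tag{3}$$

*The variable $\hat r$ is exponential with rate 1, and $\mathbf E[\hat L\mid\hat r]\le2\hat r+1$.*

**Proof:** By (2), $\Pr[L=\ell]=\ell(\cosh(\ell/2)-1)/\sinh\ell$. So $(L,\rho)$ has density $\ell\sinh\rho/\sinh\ell$, and the left side of (3) equals $\sum_\ell\int f(\ell,r)g_\ell(r)\,dr$, where

$$g_\ell(r)=\frac{\sinh\min(r,\ell-r)}{\sinh\ell}\quad\text{for }0<r<\ell,$$

and $g_\ell(r)=0$ for $r\ge\ell$. Put $F_\ell(r)=\sinh(\max(\ell-r,0))/\sinh\ell$. Then $g_\ell=F_\ell-F_{\ell/2}$. This is immediate for $r\ge\ell/2$. For $r<\ell/2$ it follows on dividing the identity

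$$\sinh(\ell-r)-\sinh r=2\cosh(\ell/2)\sinh(\ell/2-r)$$

by $\sinh\ell$. The sum over periods telescopes, giving $\sum_{\ell'\le\ell}g_{\ell'}=F_\ell$ and hence

$$\sum_\ell g_\ell(r)=e^{-r}.$$

Thus $g$ is the density of a pair $(\hat L,\hat r)$ with $\hat r$ exponential. For a period $\ell\ge r$,

$$\Pr[\hat L>\ell\mid\hat r=r]=1-e^rF_\ell(r)=\frac{e^{2r}-1}{e^{2\ell}-1}\le e^{-2(\ell-r)}.$$

Every interval $[t,2t)$ contains a period, so $\Pr[\hat L>2t\mid\hat r=r]\le e^{-2(t-r)}$ for $t\ge r$. Integrating over $t$ gives the last claim. ∎

*Uniformity.* Fix $s$ and let $u=\ln(s/y_x(s))$ and $v=\ln(z_x(s)/s)$. Since $\theta$ is uniform, (3) gives

$$\mathbf Ef(u,v)=\mathbf E\left[\frac1L\sum_{i=0}^1\int_0^{r_i}f(t,r_i-t)\,dt\right]=\int_0^\infty\!\!\int_0^\infty f(t,t')e^{-t-t'}\,dt\,dt'.$$

So $y_x(s)/s$ and $s/z_x(s)$ are independent and uniform on $(0,1)$. A Gamma(2) variable times an independent uniform is exponential with rate 1. Hence $h_x(s)$ is exponential with rate $s$, and is independent of $y_x(s)$. The least hash therefore belongs to $x$ with probability $p_x$, and the returned index is uniform on $(0,S(x)]$.

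*Consistency.* Each $h_w$ is non-increasing. If $T\le S$ and $y_x(S(x))\le T(x)$, then passing from $S$ to $T$ preserves the index and hash of $x$, and lowers no other hash.

Finally, let $S^*$ be $S$ with all weights outside $K(S)$ set to zero. Consistency gives $\mathit{sample}(cS^*)=\mathit{sample}(cS)$ for every $c$.

### 2.3 The Size of the Core

Fix an element $x$ with $p=p_x>0$, and a non-empty set $B$ of other elements of the support. We test $x$ only against $B$. Put

$$M=\sum_{w\in B}p_w,\qquad\Lambda=\max_{w\in B}L_w,\qquad m=\min_{w\in B}h_w(p_w).$$

Then $m$ is exponential with rate $M$. Take $(\hat L,\hat r)$ and a Gamma(2) variable $\beta$, independent of each other and of $(\Lambda,m)$. The variable $a=\beta e^{-\hat r}$ is exponential with rate 1. Let $A$ be the event $a<pm$. We write $\mathbf E[X;A]$ for $\mathbf E[X\mathbf 1_A]$.

**Lemma 5.** $\Pr[x\in K(S)]\le\mathbf E[\max(\hat L,\Lambda);A]$.

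**Proof:** Scaling $S$ does not change $K(S)$, so assume $\|S\|=1$. Define

$$m(u)=e^u\min_{w\in B}h_w(e^up_w).$$

We have $h_w(e^{L_w}s)=e^{-L_w}h_w(s)$, and $\Lambda$ is an integer multiple of each $L_w$. So $m(\cdot)$ has period $\Lambda$. Since the offsets $\theta_w$ are uniform, $(\Lambda,m(u))$ has the same law as $(\Lambda,m)$ for each fixed $u$.

Suppose that $\mathit{sample}(cS)=(x,y)$. By consistency we may lower $c$ to $y/p$ without changing the sample. In terms of the parameters $L,\rho,\theta$ of $x$, we then have $\ln c=u_{ij}:=\theta+i\rho+jL-\ln p$ for some $i,j$. At this scale $c\,h_x(cp)=\beta_xe^{-r_i}/p$, and therefore

$$\beta_xe^{-r_i}<p\,m(u_{ij}).$$

By periodicity this inequality also holds for some $j$ with $0\le jL<\max(L,\Lambda)$. Hence

$$\Pr[x\in K(S)]\le\sum_{i=0}^1\sum_{j\ge0}\Pr\big[jL<\max(L,\Lambda),\ \beta_xe^{-r_i}<p\,m(u_{ij})\big].$$

In each term, condition on the randomness of $x$. This fixes $u_{ij}$, so we may replace $m(u_{ij})$ by $m$. The sum over $j$ then contributes the factor $\max(L,\Lambda)/L$, and (3) completes the proof. ∎

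**Lemma 6.** *Suppose $|B|\le n$ for a real $n\ge3$, and let $\ell\ge t_n$ be a period. Then*

$$\Pr[A]=\frac p{p+M},\qquad\mathbf E[\hat L;A]\le\frac pM\Big(1+2\ln\frac1p\Big),\qquad\mathbf E[\Lambda\mathbf 1_{\Lambda>\ell};A]=O\Big(\frac pM\Big).$$

**Proof:** The first claim compares two independent exponentials.

For the second, let $\kappa=M/p$. We have $\Pr[A\mid\hat L,\hat r]=(1+\kappa e^{-\hat r})^{-2}$, by the Laplace transform of $\beta$. Integration by parts gives

$$\mathbf E[\hat r;A]=\int_0^1\frac{\ln(1/t)}{(1+\kappa t)^2}\,dt=\frac{\ln(1+\kappa)}\kappa.$$

Now apply Lemma 4 and $1+\kappa\le1/p$.

For the third, (2) gives

$$\mathbf E[\Lambda^2\mathbf 1_{\Lambda>\ell}]\le n\sum_{j\ge0}(2^{j+1}\ell)^2\frac{2^j\ell}{\sinh(2^j\ell)}=O(n\ell^3e^{-\ell})=O(1).\tag{4}$$

Also $\Pr[A\mid\Lambda,m]\le pm$ and $\mathbf Em^2=2/M^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

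**Proof of Theorem 2(b):** At most one element has $p>1/2$. For any other $x$, let $B$ be the rest of the support, so that $M=1-p\ge1/2$. In Lemma 5 use

$$\max(\hat L,\Lambda)\le\ell+\hat L\mathbf 1_{\hat L>\ell}+\Lambda\mathbf 1_{\Lambda>\ell}.$$

By Lemma 6 the first term contributes $\ell p$, and the third $O(p)$. By (3) the second contributes at most $2\Pr[L>\ell]=O(1/n)$. Summing over $x$ gives $\ell+O(1)$. ∎

**Proof of Theorem 2(a):** Let $\mu$ be the least number for which $D=\{w:\ln(1/p_w)\le\mu\}$ carries at least half the weight. Then $|D|\le e^\mu$.

At most three elements have $p>1/4$. For any other $x$, take $B=D\setminus\{x\}$, so that $M\ge1/4$. Apply Lemma 6 with $n=3e^\mu$ and a period $\ell\in[t_n,2t_n)$. Since $\max(\hat L,\Lambda)\le\hat L+\ell+\Lambda\mathbf 1_{\Lambda>\ell}$, Lemma 5 yields

$$\Pr[x\in K(S)]=O\big(p\,(1+\ln(1/p)+\mu)\big).\tag{5}$$

For finite $R$ we also have

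$$\Pr[x\in K_R(S)]\le p\,(1+\ln R).\tag{6}$$

To see this, take a grid $1/R=c_0<\dots<c_k=1$. The element $x$ is sampled at $c_0$ with probability $p$. If it is first sampled at $c_j$ with $j\ge1$, consistency forces $y>c_{j-1}S(x)$. By uniformity this has probability at most $p(1-c_{j-1}/c_j)\le p\ln(c_j/c_{j-1})$. The sample is a right-continuous step function of $c$, so refining the grid gives (6).

Let $Q=\sum_xp_x\min(\ln R,\ln(1/p_x))$. Taking the better of (5) and (6) for each $x$ gives

$$\mathbf E|K_R(S)|=O\big(1+Q+\min(\ln R,\mu)\big).$$

At least half the weight has $\ln(1/p_w)\ge\mu$, so $\min(\ln R,\mu)\le2Q$. Finally $Q\le H_R(S)+\ln2$, because $p+(1-p)/R\le2\max(p,1/R)$. ∎

### 2.4 The Lower Bound

In this section the sampler is any exact one. We assume neither uniformity, nor consistency, nor independence between elements. Write $s\delta_x$ for the set whose only non-zero weight is $s$, at $x$.

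**Lemma 7.** *Let $T\le S$ and $T(x)>0$. Almost surely:*

*(i) if $T$ samples the element $x$, then $\mathit{sample}(T)=\mathit{sample}(T(x)\delta_x)$;*

*(ii) if $\mathit{sample}(S)=\mathit{sample}(T(x)\delta_x)$, then $\mathit{sample}(T)=\mathit{sample}(S)$.*

**Proof:** As $w$ ranges over the support of $T$, the events $\mathit{sample}(T)=\mathit{sample}(T(w)\delta_w)$ are disjoint. By (1) their probabilities sum to one, which proves (i).

It follows that, up to a null set, the event $\mathit{sample}(S)=\mathit{sample}(T)$ lies in the disjoint union of the events $\mathit{sample}(S)=\mathit{sample}(T(w)\delta_w)$. By (1), both the event and the union have probability $\|T\|/\|S\|$. They therefore coincide almost surely, which proves (ii). ∎

**Proof of Theorem 1:** The claim is trivial if the support has one element. Otherwise fix $x$ in the support, and let $p=p_x$ and $q=1-p$. We show that

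$$\Pr[x\in K_R(S)]\ge\frac pq\ln\frac1{p+q/R}.\tag{7}$$

Summing over $x$ then proves the theorem. We may assume $1<R<\infty$, since $R=1$ is trivial and $R=\infty$ follows by taking a limit.

Take scales $1/R=c_1<\dots<c_k=1$. Let $S_j$ agree with $S$ at $x$ and with $c_jS$ elsewhere, and let $\sigma_j=\mathit{sample}(c_jS(x)\delta_x)$. By (1),

$$\Pr[\mathit{sample}(S_i)=\sigma_j]=\frac{c_jp}{p+c_iq}.$$

Let $W_j$ be the event that $S_j$ samples the element $x$. Lemma 7, applied to $S_j\le S_{j+1}$, shows that $\mathit{sample}(S_j)=\mathit{sample}(S_{j+1})$ on $W_{j+1}$. In particular $W_1\supseteq\dots\supseteq W_k$, up to null sets. Define

$$A_j=\{\mathit{sample}(S_j)=\sigma_j\ne\mathit{sample}(S_{j+1})\}\quad(j<k),\qquad A_k=\{\mathit{sample}(S_k)=\sigma_k\}.$$

Then $A_j\subseteq W_j\setminus W_{j+1}$ for $j<k$, and $A_k\subseteq W_k$, so these events are disjoint. On $A_j$, Lemma 7(ii) applied to $c_jS\le S_j$ shows that $c_jS$ samples $x$. With $c_0=0$, we obtain

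$$\Pr[x\in K_R(S)]\ge\sum_{j<k}\left(\frac{c_jp}{p+c_jq}-\frac{c_jp}{p+c_{j+1}q}\right)+p=\sum_{j=1}^k\frac{(c_j-c_{j-1})\,p}{p+c_jq}.$$

Drop the first term and refine the grid. The sum tends to $\int_{1/R}^1p\,dc/(p+cq)$, which is the right side of (7). ∎

Storing something other than a list of elements does not avoid this bound.

**Corollary 8.** *Fix an exact sampler on a universe of $N$ elements. Suppose each set $S$ of $n$ unit weights is encoded by a word of a prefix-free code, from which every $\mathit{sample}(cS)$ can be recovered. The encoder and decoder may both use the sampler's randomness. Then some $S$ has expected code length at least $\ln n\cdot\log_2(N/n)$ bits.*

**Proof:** Fix the randomness and choose $S$ uniformly. The codeword determines $K=K(S)$, and at most a fraction $(n/N)^{|K|}$ of the $n$-element sets contain $K$. So the entropy of the codeword, and hence its expected length, is at least $\mathbf E_S|K(S)|\log_2(N/n)$. Average over the randomness and apply Theorem 1. ∎

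### 2.5 Monotone Reweighting

**Proof of Theorem 3:** Order the support as $x_1,\dots,x_n$ by non-increasing weight. Let $I_i$ give weight one to $x_1,\dots,x_i$, and zero to all other elements.

Suppose our sampler picks $x_i$ from $\varphi\circ S$, and put $c=\varphi(S(x_i))>0$. Then $cI_i\le\varphi\circ S$, with equality at $x_i$, so consistency gives $x_i\in K(I_i)$. By symmetry this event has probability $\mathbf E|K(I_i)|/i$. For $i\ge3$ that is at most $(2t_i+O(1))/i$, by Theorem 2(b). Summing over $i$ gives the upper bound. Restricting $S$ to $K^\uparrow(S)$ changes none of the samples, again by consistency.

If the weights are distinct, each $cI_i$ equals $\varphi\circ S$ for a step function $\varphi$. For any exact sampler and $i\ge2$, inequality (7) gives

$$\Pr[x_i\in K^\uparrow(S)]\ge\Pr[x_i\in K(I_i)]\ge\frac{\ln i}{i-1}\ge\int_{i-1}^i\frac{\ln t}t\,dt.$$

These integrals sum to $\frac12\ln^2n$. ∎

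### 2.6 Earlier Samplers

The samplers of [10] and [9] both minimize $\beta_x/z_x(S(x))$, as ours does. In [10], the logarithms of the active indices form a Poisson process of rate 1. In [9] they form an arithmetic progression with a Gamma(2) spacing $r_x$ and a uniform offset. The *dart sampler*, which [4] implements, gives each $x$ a unit-rate Poisson process of points $(y,t)$ in the positive quadrant. It returns the pair $(x,y)$ with least $t$ among those with $y\le S(x)$.

**Proposition 9.** *For the sampler of [10] and for the dart sampler, $K(S)$ is almost surely the whole support of $S$. For the sampler of [9] on $n\ge2$ equal weights, $\mathbf E|K(S)|=\Theta(\sqrt n\log n)$.*

**Proof:** For [10], fix $x$ and condition on all the $\beta_w$. Choose $d\ge1$ so that $\beta_xe^{-d}/S(x)<\beta_we^{-1}/S(w)$ for every other $w$ in the support. Then $cS$ samples $x$ whenever $x$ has no active index in $(cS(x),e^dcS(x)]$ and each other $w$ has one in $(cS(w),e\,cS(w)]$. For $c=e^{-jd}$, $j\ge 1$, these events are independent and have the same positive probability. Almost surely one of them occurs.

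For darts, divide the $y$ coordinate of each point of $x$ by $S(x)$, and superpose the processes. The result is a homogeneous Poisson process whose points carry independent labels with law $(p_x)$. As $c$ varies, the samples are its coordinatewise minimal points. There are infinitely many of these, so every label occurs.

For [9], we have $s\,h_x(s)=\beta_xe^{-v_x}$, where $v_x=\ln(z_x(s)/s)\in(0,r_x]$. The numbers $1/r_x$ are almost surely rationally independent. By Kronecker's theorem, the vectors $(v_x)$ are then dense in $\prod_x(0,r_x]$ as $s$ varies. So, almost surely, $x\in K(S)$ exactly when

$$\beta_xe^{-r_x}<b:=\min_{w\ne x}\beta_w.$$

The left side is distributed as an exponential times an independent uniform. It is less than $\varepsilon$ with probability $\Theta(\psi(\varepsilon))$, where $\psi(\varepsilon)=\int_0^1\min(1,\varepsilon/t)\,dt$. The function $\psi$ is concave and non-decreasing, and equals $\varepsilon\ln(e/\varepsilon)$ for $\varepsilon\le1$.

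Since $\Pr[b>t]=((1+t)e^{-t})^{n-1}$, we have $\Pr[b>n^{-1/2}]=\Omega(1)$ and $\mathbf Eb=O(n^{-1/2})$. Monotonicity and Jensen's inequality give $\mathbf E\psi(b)=\Theta(n^{-1/2}\log n)$. Summing over $x$ completes the proof. ∎

## 3 Implementation Enhancements

We return to our sampler, and show how to combine cores and how to compute them.

### 3.1 Scaling and Merging

Clearly $(cS)^*=cS^*$. Cores also merge under pointwise maxima:

$$\max(S,T)^*=\max(S^*,T^*)^*.$$

Indeed, let $V=\max(S,T)$ and $V'=\max(S^*,T^*)\le V$. Suppose $\mathit{sample}(cV)=(x,y)$, and say $V(x)=S(x)$. By consistency $cS$ has the same sample, so $x\in K(S)$ and $V'(x)=V(x)$. By consistency again, $cV'$ has this sample too. Thus $V$ and $V'$ have the same core, and the same weights on it.

### 3.2 Computing the Core

Let $S$ have $n\ge3$ non-zero weights, normalized so that $\|S\|=1$. Define $\Lambda$ and $m(u)$ as in Section 2.3, with $B$ the whole support. The sampled element is periodic in $\ln c$ with period $\Lambda$, so it suffices to sweep through one period. Each active index that we pass lowers one hash, which we compare with the running minimum.

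The sweep has $Z=\sum_x2\Lambda/L_x$ events, and with a heap each costs $O(\log n)$. Now $\Lambda/L_x\le1+(\max_{w\ne x}L_w)/L_x$, and this last numerator and denominator are independent. The numerator has $L^2$ norm $O(\log n)$ by (4). The variable $1/L_x$ has a bounded moment of order $3/2$, because $\Pr[L\le\ell]\le\ell^2/6$. Hence $\|Z\|_{3/2}=O(n\log n)$, and the sweep takes expected time $O(n\log^2n)$.

### 3.3 Filtering

A preliminary pass reduces the expected time to $O(n)$. Let $\tau=30\ln n$, and let $P$ be the period in $[10\ln n,20\ln n)$. Keep only the elements of

$$C=\{x:\ \beta_xe^{-(L_x-\rho_x)}\le\tau p_x\}.$$

Every other element has $e^uh_x(e^up_x)>\tau$ for all $u$. If $\Lambda\le P$, sweep $C$ over $[0,P]$, and check that $e^u\min_{x\in C}h_x(e^up_x)\le\tau$ throughout. If the check succeeds, no element outside $C$ is ever sampled, and we have found the core. If it fails, or if $\Lambda>P$, run the full sweep.

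By (3), $\mathbf E[\mathbf 1_{x\in C}/L_x]\le\Pr[a\le\tau p_x]\le\tau p_x$. The filtered sweep therefore has at most $2P\tau=O(\log^2n)$ events in expectation.

The check succeeds whenever $m(u)\le\tau$ on $[0,P]$. Since hashes are non-increasing, $m(u)\le e\cdot m(\lfloor u\rfloor)$, and each $m(j)$ is exponential with rate 1. So the full sweep is needed with probability at most

$$\frac{nP}{\sinh P}+(P+1)e^{-\tau/e}=O(n^{-8}).$$

By Hölder's inequality and the bound on $\|Z\|_{3/2}$, it adds $O(1)$ to the expected time.

## 4 Concluding Remarks

Periodic active indices give an exact sampler whose samples at all scales are determined by $O(1+H(S))$ elements in expectation. These elements can be found in expected linear time. No exact sampler does better on any input by more than a constant factor.

Two questions remain. The bounds of Theorem 3 differ asymptotically by a factor of two, and we do not know the right constant. Also, we handle $k$ independent samples by keeping $k$ cores. It would be interesting to know whether $k$ dependent exact samples, with comparable variance, can share a core of size $O(k+\log n)$.

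## References

[1] T. Bedford and J. van den Berg. A remark on the Van Lieshout and Baddeley J-function for point processes. *Advances in Applied Probability*, 29:19–25, 1997.

[2] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *Journal of Computer and System Sciences*, 60:630–659, 2000.

[3] A. Z. Broder and M. Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. *Random Structures & Algorithms*, 18, 2001.

[4] T. Christiani. DartMinHash: Fast sketching for weighted sets. arXiv:2005.11547, 2020.

[5] E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

[6] O. Ertl. BagMinHash – minwise hashing algorithm for weighted sets. In *KDD*, pages 1368–1377, 2018.

[7] S. Gollapudi and R. Panigrahy. Exploiting asymmetry in hierarchical topic extraction. In *CIKM*, pages 475–482, 2006.

[8] B. Haeupler, M. Manasse, and K. Talwar. Consistent weighted sampling made fast, small, and easy. arXiv:1410.4266, 2014.

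[9] S. Ioffe. Improved consistent sampling, weighted minhash and L1 sketching. In *ICDM*, pages 246–255, 2010.

[10] M. Manasse, F. McSherry, and K. Talwar. Consistent weighted sampling. Manuscript, Microsoft Research, 2008.

[11] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[12] P. A. P. Moran. A non-Markovian quasi-Poisson process. *Studia Scientiarum Mathematicarum Hungarica*, 2, 1967.

[13] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In *ICDM*, 2018.

[14] A. Shrivastava. Exact weighted minwise hashing in constant time. arXiv:1602.08393, 2016.

[15] T. Taillefumier and M. O. Magnasco. A Haar-like construction for the Ornstein Uhlenbeck process. *Journal of Statistical Physics*, 132, 2008.
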